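\documentclass{amsart}
\usepackage{amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{exa}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\mathrm{d}}

\begin{document}

\title[Bounds for the $GI/M/1$ root]
{Bounds for the $GI/M/1$ root in Kolmogorov's metric: a counterexample
and a short proof of a corrected theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $G_1$ and $G_2$ be distributions of positive random variables with
common moments $\g_1$ and $\g_2>\g_1^2$, let $\mu\g_1>1$, and let
$\gamma_{G_i}$ be the root in $(0,1)$ of $z=\widehat G_i(\mu-\mu z)$.
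The main theorem of Abramov (arXiv:0804.2310) asserts that
$|\gamma_{G_1}-\gamma_{G_2}|\le\epsilon(1-\ell)$ when the Kolmogorov
distance between $G_1$ and $G_2$ is below $\epsilon<1-\g_1^2/\g_2$,
where $\ell$ is the root for the point mass at $\g_1$. We show that
this is false for every such choice of $\mu,\g_1,\g_2$ and all
sufficiently small $\epsilon$. A tangent line and the Cauchy--Schwarz
inequality give a valid bound, in which $1-\ell$ is replaced by
$1+\mu\sqrt{\g_2}/(\mu\g_1-1)$. This constant is within a factor
$2+\sqrt2$ of the best one, which we identify as a supremum over the
class. We also find the exact range of $\epsilon$ for the second
assertion of that theorem, and deduce bounds for the loss probability
in the $GI/M/1/n$ system.
\end{abstract}
\maketitle

\section{Introduction}\label{sec1}

The interarrival time distribution $G$ of a queueing system is seldom
known exactly. Typically one has a few of its moments and an
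approximation whose error is measured in Kolmogorov's metric
\[
\K(G_1,G_2)=\sup_{x>0}|G_1(x)-G_2(x)|.
\]
Suppose that service is exponential with rate $\mu$ and that the load
is less than one. Then the stationary queue length, and the rate at
which losses decay as the buffer grows, are governed by the root
$\gamma_G\in(0,1)$ of
\begin{equation}\label{root}
z=\widehat G(\mu-\mu z),
\end{equation}
where $\widehat G$ is the Laplace--Stieltjes transform of $G$ (see
Tak\'acs \cite{Takacs} and Abramov \cite{A2002}). One therefore wants
to know how an error in $G$ affects $\gamma_G$.

Write $\G=\G(\g_1,\g_2)$ for the class of distributions on $(0,\infty)$
with first moment $\g_1$ and second moment $\g_2$. Throughout,
$\mu\g_1>1$ and $\g_2>\g_1^2$. (For $\g_2=\g_1^2$ the class is a single
point.) Put $r=\g_1^2/\g_2$, and let $\ell\in(0,1)$ solve
$z=\e^{-\mu\g_1(1-z)}$. Vasilyev and Kozlov found the extreme values of
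$\widehat G(s)$ over $\G$ (see \cite[Section 2]{A2008}), and Rolski
\cite{Rolski} obtained the sharp bounds
$\ell\le\gamma_G\le1-r(1-\ell)$. Related extremal problems were studied
by Eckberg \cite{Eckberg} and Whitt \cite{Whitt}. Abramov \cite{A2008}
added the metric constraint and considered
\[
\omega(\epsilon)=\sup\bigl\{|\gamma_{G_1}-\gamma_{G_2}|:\
G_1,G_2\in\G,\ \K(G_1,G_2)\le\epsilon\bigr\},\qquad\epsilon>0.
\]
His main result \cite[Theorem 2.3]{A2008} consists of two assertions:
\begin{align}
\omega(\epsilon)&\le\epsilon(1-\ell)&&\text{if }\epsilon<1-r,\label{A1}\\
\omega(\epsilon)&=(1-r)(1-\ell)&&\text{if }\epsilon\ge1-r.\label{A2}
\end{align}
The first is applied to loss systems in \cite{A2008} and to closed
networks in \cite{A2009}.

The aim of this paper was a simpler proof of that theorem. \emph{No
such proof can be given, because the theorem is false as stated.}
Assertion \eqref{A1} fails for every admissible triple
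$(\mu,\g_1,\g_2)$ once $\epsilon$ is small enough. Assertion \eqref{A2}
holds on its whole stated range if and only if $\g_2\ge2\g_1^2$.

What we prove instead is a corrected theorem under the same hypotheses.
In place of \eqref{A1} we obtain, for all $\epsilon>0$,
\begin{equation}\label{L}
\omega(\epsilon)\le L\epsilon,\qquad
L=1+\frac{\mu\sqrt{\g_2}}{\mu\g_1-1},
\end{equation}
and we show that no constant below $L/(2+\sqrt2)$ can be used. The
equality in \eqref{A2} turns out to hold exactly when
$\epsilon\ge\max\{r,1-r\}$. The proof of \eqref{L} takes a few lines
and needs neither extremal distributions nor the auxiliary moment
classes of \cite{A2008}.

Several ingredients are borrowed. The estimate
$|\widehat G_1-\widehat G_2|\le\K(G_1,G_2)$ and the use of mixtures
within $\G$ appear in \cite{A2008}. Convexity of
$\widehat G(\mu-\mu z)-z$ is the basis of \cite{Rolski}, and estimating
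a root by a tangent line is standard. We know of no earlier source for
the counterexample or for the slope estimate behind \eqref{L}.

The plan is as follows. Section \ref{sec2} contains the known bounds,
the counterexample and the lemmas that lead to the corrected result,
Theorem \ref{thm1}. In Section \ref{sec3} the theorem is applied to the
loss probability in the $GI/M/1/n$ system.

\section{Properties of the roots for distributions of the class
$\G$}\label{sec2}

A change of the time unit preserves the roots and the metric $\K$. In
the proofs we therefore take $\mu=1$, so that the two moments are
\[
a=\mu\g_1>1,\qquad b=\mu^2\g_2>a^2,
\]
and $r=a^2/b$, $L=1+\sqrt b/(a-1)$. Distribution functions are
identified with measures, and $\delta_x$ is the unit mass at $x$.

Let $X\ge0$ have distribution $G$ and mean $a$. The function
\[
\Psi_G(z)=\E\e^{-(1-z)X}-z
\]
is strictly convex on $[0,1]$, with $\Psi_G(0)>0$, $\Psi_G(1)=0$ and
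$\Psi_G'(1)=a-1>0$. Hence it has exactly one zero $\gamma_G$ in
$(0,1)$, is positive on $[0,\gamma_G)$, and is negative on
$(\gamma_G,1)$. Set $u=1-\gamma_G$ and
\begin{equation}\label{D}
D_G=-\Psi_G'(\gamma_G)=1-\E X\e^{-uX}\in(0,1).
\end{equation}
In the original units, $D_G=1+\mu\widehat G'(\mu-\mu\gamma_G)$.

We first recall Rolski's bounds. They are needed only for
\eqref{A2}. We include a proof because we use the cases of equality.

\begin{lem}[Rolski \cite{Rolski}]\label{lemR}
If $X\ge0$, $\E X=a$ and $\E X^2\le b$, then
$\ell\le\gamma_G\le1-r(1-\ell)$. The lower bound is attained exactly
for $G=\delta_a$, and the upper bound exactly for
$G=G_{\max}:=(1-r)\delta_0+r\delta_{b/a}$.
\end{lem}

\begin{proof}
The function $f(t)=(1-\e^{-t})/t=\int_0^1\e^{-tv}\dd v$ is strictly
decreasing and strictly convex, and $xf(ux)$ is strictly concave in
$x$. The equations for $\gamma_G$ and $\ell$ read $\E Xf(uX)=1$ and
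$af(a(1-\ell))=1$. Jensen's inequality, applied first with the law $G$
and then with the law $x\,\dd G(x)/a$, gives
\[
af(ua)\ge\E Xf(uX)\ge af(u\E X^2/a)\ge af(ub/a).
\]
Thus $ua\le a(1-\ell)\le ub/a$, which is the claim. Equality on the
left means that $X$ is constant. Equality on the right means that
$\E X^2=b$ and that $X$ takes only one nonzero value.
\end{proof}

We now show that \eqref{A1} is false.

\begin{exa}\label{ex}
Let $\mu=1$ and
\[
G_1=0.97\,\delta_1+0.02\,\delta_{11}+0.01\,\delta_{41},\qquad
G_2=0.98\,\delta_1+0.02\,\delta_{31}.
\]
Both distributions have $\g_1=1.6$ and $\g_2=20.2$, so $1-r>0.87$. Also
$\K(G_1,G_2)=0.01$. From $\e^{-0.21}<0.811$, $\e^{-2.31}<0.1$ and
$\e^{-0.19}>0.8269$ we get
\begin{align*}
\Psi_{G_1}(0.79)&<0.97\cdot0.811+0.03\cdot0.1-0.79<0,\\
\Psi_{G_2}(0.81)&>0.98\cdot0.8269-0.81>0.
\end{align*}
Therefore $\gamma_{G_1}<0.79$ and $\gamma_{G_2}>0.81$. With
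$\epsilon=0.02$ we have $\K(G_1,G_2)<\epsilon<1-r$, and yet
$\gamma_{G_2}-\gamma_{G_1}>\epsilon>\epsilon(1-\ell)$.
\end{exa}

The faulty step in \cite{A2008} is the passage from (2.23) to (2.27)
there. The $\epsilon$-close pairs of $\G$ are replaced by all pairs of a
class with a smaller second moment, chosen to have the same largest gap
between transforms. But the gap between transforms does not determine
the gap between roots, which also depends on the slope $D_G$. The next
lemma takes the slope into account, and it is the entire proof of
\eqref{L}.

\begin{lem}\label{lemU}
If $G_1,G_2\in\G$ and $\gamma_{G_1}\le\gamma_{G_2}$, then
$\gamma_{G_2}-\gamma_{G_1}\le\K(G_1,G_2)/D_{G_2}$. Moreover,
$1/D_G\le L$ for every $G\in\G$.
\end{lem}

\begin{proof}
Since $\widehat G(s)=\int_0^\infty s\e^{-sx}G(x)\,\dd x$ for $s>0$, we
have $|\Psi_{G_2}-\Psi_{G_1}|\le\K(G_1,G_2)$. The convex function
$\Psi_{G_2}$ lies above its tangent at $\gamma_{G_2}$, so
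\[
D_{G_2}(\gamma_{G_2}-\gamma_{G_1})\le\Psi_{G_2}(\gamma_{G_1})
=\Psi_{G_2}(\gamma_{G_1})-\Psi_{G_1}(\gamma_{G_1})\le\K(G_1,G_2).
\]

For the second claim write $D=D_G$ and $W=1-\e^{-uX}$. Then $\E W=u$ by
\eqref{root}, and $\E XW=a-1+D$ by \eqref{D}. For $t\ge0$,
\[
2(1-\e^{-t}-t\e^{-t})-(1-\e^{-t})^2=2\e^{-t}(\sinh t-t)\ge0.
\]
Putting $t=uX$ and taking expectations, we find
$\E W^2\le2uD=2D\,\E W$, that is, $\E(W-D)^2\le D^2$. By the
Cauchy--Schwarz inequality,
\[
(a-1)(1-D)=\E X(W-D)\le\sqrt b\,D.
\]
Division by $(a-1)D$ gives $1/D\le L$.
\end{proof}

The next two lemmas show that little has been lost. The first one
generalizes Example \ref{ex}, which uses the measure $\nu$ below with
$\eta=1$ and $M=10$.

\begin{lem}\label{lemS}
For every $G\in\G$,
$\ \liminf_{\epsilon\downarrow0}\omega(\epsilon)/\epsilon\ge1/D_G$.
\end{lem}

\begin{proof}
Fix $\eta,M>0$ and let
\[
\nu=\delta_\eta-2\delta_{\eta+M}+2\delta_{\eta+3M}-\delta_{\eta+4M}.
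\]
The moments of $\nu$ of orders $0,1,2$ vanish. Its distribution
function takes the values $0$, $1$ and $-1$, and
$\widehat\nu(s)=\e^{-s\eta}(1-\e^{-sM})^3(1+\e^{-sM})$.

For small $c>0$ there is $H\in\G$ with mass $2c$ at each of the points
$\eta+M$ and $\eta+4M$. Indeed, the remaining mass, once normalized,
must have moments close to $(a,b)$. These correspond to a positive mean
and a positive variance, so a gamma distribution will do. For
$0<\epsilon<c$ put
\[
F_\epsilon=G+\frac\epsilon c(H-G),\qquad
F_\epsilon^*=F_\epsilon+\epsilon\nu.
\]
Both belong to $\G$, because $F_\epsilon$ has mass at least $2\epsilon$
at each negative atom of $\nu$. Also
$\K(F_\epsilon,F_\epsilon^*)=\epsilon$.

Each of the two families has the form $G+\epsilon\theta$ with a fixed
finite signed measure $\theta$. Since $\Psi_G'(\gamma_G)=-D_G\ne0$, the
implicit function theorem shows that the corresponding root is
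$\gamma_G+\epsilon\widehat\theta(u)/D_G+o(\epsilon)$, where
$u=1-\gamma_G$. Subtracting, we obtain
\[
\omega(\epsilon)\ge\gamma_{F_\epsilon^*}-\gamma_{F_\epsilon}
=\epsilon\,\widehat\nu(u)/D_G+o(\epsilon).
\]
Finally, $\widehat\nu(u)\to1$ as $\eta\to0$ and $M\to\infty$.
\end{proof}

\begin{lem}\label{lemT}
There is $G\in\G$ with $LD_G\le2+\sqrt2$.
\end{lem}

\begin{proof}
Let $p=(a-1)^2/(b-2a+1)\in(0,1)$. Let $X$ equal $1$ with probability
$1-p$ and $1+(a-1)/p$ with probability $p$. Its distribution $G$ is in
$\G$, and Minkowski's inequality gives $\sqrt b\le1+(a-1)/\sqrt p$.
With $D=D_G$, it follows that
\[
LD\le D+\frac D{a-1}+\frac D{\sqrt p}.
\]
The first term is below $1$. The second is at most $1$, because
$\Psi_G'$ is convex and hence
\[
0=\int_{\gamma_G}^1\Psi_G'(z)\,\dd z\le\frac u2\,(a-1-D).
\]
For the third term, $X\ge1$ implies $D\le1-\E\e^{-uX}=u$. Equation
\eqref{root} gives $1-u\ge(1-p)\e^{-u}$, so
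$p\ge1-(1-u)\e^u=\int_0^ut\e^t\,\dd t\ge u^2/2$. Thus
$D\le\sqrt{2p}$.
\end{proof}

It remains to examine \eqref{A2}.

\begin{lem}\label{lemE}
The function $\omega$ is continuous, and
$\omega(\epsilon)\le(1-r)(1-\ell)$ with equality if and only if
$\epsilon\ge\max\{r,1-r\}$.
\end{lem}

\begin{proof}
The inequality is Lemma \ref{lemR}. Suppose that
$\epsilon<\K(G_1,G_2)\le\epsilon'$. Some mixture of $G_1$ and $G_2$,
again in $\G$, is at distance $\epsilon$ from $G_1$ and at distance at
most $\epsilon'-\epsilon$ from $G_2$. Lemma \ref{lemU} then gives
$0\le\omega(\epsilon')-\omega(\epsilon)\le L(\epsilon'-\epsilon)$, so
$\omega$ is continuous.

Note next that $\G$ is tight. If $G_n\in\G$ converge weakly to $G$,
then $G$ has mean $a$ by uniform integrability, and second moment at
most $b$ by Fatou's lemma. Moreover $\gamma_{G_n}\to\gamma_G$, because
$\Psi_{G_n}\to\Psi_G$ pointwise and $\Psi_G$ changes sign at
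$\gamma_G$.

Suppose that $\omega(\epsilon)=(1-r)(1-\ell)$. Then there are pairs in
$\G$, at distance at most $\epsilon$, whose roots tend to $\ell$ and
$1-r(1-\ell)$. By Lemma \ref{lemR}, a subsequence of these pairs
converges weakly to $(\delta_a,G_{\max})$. The two limiting
distribution functions are constant on $(0,a)$, where they differ by
$1-r$, and on $(a,b/a)$, where they differ by $r$. Hence
$\epsilon\ge\max\{r,1-r\}$.

Conversely, put $\sigma^2=b-a^2$. For $0<x<a$ let $T_x\in\G$ have mass
$p_x=\sigma^2/(\sigma^2+(a-x)^2)$ at $x$ and the remaining mass at
$a+\sigma^2/(a-x)$. As $x\downarrow0$ and $y\uparrow a$, we have
$T_x\to G_{\max}$ and $T_y\to\delta_a$ weakly. Therefore
$\gamma_{T_x}-\gamma_{T_y}\to(1-r)(1-\ell)$, while
\[
\K(T_x,T_y)=\max\{p_x,\ p_y-p_x,\ 1-p_y\}\to\max\{1-r,r\}.
\]
This gives equality for $\epsilon>\max\{r,1-r\}$. The endpoint follows
by continuity.
\end{proof}

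Together these lemmas yield the corrected theorem.

\begin{thm}\label{thm1}
Let $\mu\g_1>1$ and $\g_2>\g_1^2$, and put
\[
L_*=\sup_{G\in\G(\g_1,\g_2)}\frac1{1+\mu\widehat G'(\mu-\mu\gamma_G)},
\qquad L=1+\frac{\mu\sqrt{\g_2}}{\mu\g_1-1}.
\]
\begin{enumerate}
\item[(i)] For all $G_1,G_2\in\G(\g_1,\g_2)$,
\[
|\gamma_{G_1}-\gamma_{G_2}|\le L_*\,\K(G_1,G_2)\le L\,\K(G_1,G_2).
\]
\item[(ii)] The constant $L_*$ is the best possible:
$\omega(\epsilon)/\epsilon\to L_*$ as $\epsilon\downarrow0$. It
satisfies $L_*>1$ and $L_*\ge L/(2+\sqrt2)$. In particular, \eqref{A1}
is false for all sufficiently small $\epsilon>0$.
\item[(iii)] For all $\epsilon>0$,
\[
\omega(\epsilon)\le\Bigl(1-\frac{\g_1^2}{\g_2}\Bigr)(1-\ell),
\]
with equality if and only if
$\epsilon\ge\max\{\g_1^2/\g_2,\ 1-\g_1^2/\g_2\}$.
\end{enumerate}
\end{thm}

\begin{proof}
Part (i) is Lemma \ref{lemU}. The limit in (ii) follows from (i) and
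Lemma \ref{lemS}, and the two lower bounds for $L_*$ follow from
\eqref{D} and Lemma \ref{lemT}. Part (iii) is Lemma \ref{lemE}.
\end{proof}

\begin{rem}
The failure of \eqref{A1} does not depend on conventions. Since
$\omega$ is continuous, requiring $\K(G_1,G_2)<\epsilon$ gives the same
supremum. All the proofs remain valid if members of $\G$ may have an
atom at zero.
\end{rem}

\begin{rem}
An attractive feature of \eqref{A1} was that its right-hand side does
not involve $\g_2$. By (ii), no bound linear in $\epsilon$ has this
property, since $L\to\infty$ as $\g_2\to\infty$. There is, however, a
bound of order $\sqrt\epsilon$: any two distributions on $[0,\infty)$
with finite means greater than $1/\mu$ satisfy
\[
|\gamma_{G_1}-\gamma_{G_2}|\le\sqrt{3\K(G_1,G_2)}.
\]
Indeed, let $\mu=1$, $\gamma=\gamma_{G_2}$ and
$\Delta=\gamma-\gamma_{G_1}>0$. Put
$\lambda=-\log\gamma/(1-\gamma)$, so that $1\le\lambda\le1/\gamma$.
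Jensen's inequality gives
$\widehat G_2(1-\gamma+\Delta)\ge\gamma^{1+\Delta/(1-\gamma)}
=\gamma\e^{-\lambda\Delta}$. Since
$1-\e^{-\lambda\Delta}\le\lambda(1-\e^{-\Delta})$ and $\Delta<1$,
\[
\K(G_1,G_2)\ge\Psi_{G_2}(\gamma_{G_1})
\ge\Delta-\gamma(1-\e^{-\lambda\Delta})
\ge\Delta-1+\e^{-\Delta}\ge\Delta^2/3.
\]
\end{rem}

\section{Bounds for the loss probability in the $GI/M/1/n$ queueing
system}\label{sec3}

Consider a single exponential server of rate $\mu$, with interarrival
time distribution $A\in\G$ and room for $n\ge1$ customers, including
the one in service. Put $\varphi(z)=\widehat A(\mu-\mu z)$ and
$\alpha=\gamma_A$. We use the following representation from
\cite{A2002}. The stationary loss probability is
$P_{\mathrm{loss}}(n)=1/\pi_n$, where
\begin{equation}\label{gf}
\sum_{n\ge0}\pi_nz^n=\frac{\varphi(z)}{\varphi(z)-z},\qquad|z|<\alpha.
\end{equation}

The function $\widetilde\varphi(z)=\varphi(\alpha z)/\alpha$ is a
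probability generating function with mean $\varphi'(\alpha)=1-D_A$. So
$T(z)=(1-\widetilde\varphi(z))/(1-z)$ has nonnegative coefficients with
sum $1-D_A$. By \eqref{gf},
\[
(1-z)\sum_{n\ge0}\pi_n\alpha^nz^n=\frac{\widetilde\varphi(z)}{1-T(z)}.
\]
The right-hand side has nonnegative coefficients with sum $1/D_A$.
Hence $\pi_n\alpha^n$ is nondecreasing from $\pi_0=1$ to the limit
$1/D_A$, which means that
\begin{equation}\label{loss}
D_A\,\alpha^n\le P_{\mathrm{loss}}(n)\le\alpha^n.
\end{equation}
Inserting $D_A\ge1/L$ and Theorem \ref{thm1}(i), we obtain the
following bounds.

\begin{prop}
Let $\mu\g_1>1$ and $\g_2>\g_1^2$. Let $A,A^*\in\G(\g_1,\g_2)$ satisfy
$\K(A,A^*)\le\epsilon$, put $\alpha^*=\gamma_{A^*}$, and assume that
$L\epsilon<\alpha^*$. Then, for the system with interarrival time
distribution $A$ and every $n\ge1$,
\[
\frac1L\,(\alpha^*-L\epsilon)^n\le P_{\mathrm{loss}}(n)
\le(\alpha^*+L\epsilon)^n.
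\]
\end{prop}

Here too $L$ cannot be replaced by $1-\ell$. Take $A=G_2$ and
$A^*=G_1$ from Example \ref{ex}, with $\epsilon=0.01$. The upper bound
in \cite[(3.8)]{A2008} is of order $(\alpha^*+\epsilon-\epsilon\ell)^n$,
and its base is below $0.80$. By \eqref{loss}, however,
$P_{\mathrm{loss}}(n)\ge0.81^n/L$ for all $n$.

\end{document}
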